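# Sharp Asymptotics for the Sphere of Convergence of Newton's Method along Stable Barrier Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sphere of convergence of Newton's method depends on the barrier parameter $\mu$ for the barrier system and the perturbed primal-dual system of an inequality constrained nonlinear program. For nondegenerate problems, Villalobos, Tapia, and Zhang showed that the first radius lies between two multiples of $\mu$ and that the second is bounded away from zero. We assume only the Mangasarian–Fromovitz condition at a boundary solution, and a trajectory converging to it on which the barrier Hessian is uniformly positive definite. The barrier radius then has exact order $\mu$, or $\sqrt\mu$ if the objective gradient vanishes at the solution. When the multiplier is unique and nonzero, and in particular for nondegenerate problems, this radius divided by $\mu$ has a limit, for which we give a formula. The primal-dual radius is bounded away from zero only for nondegenerate problems. Otherwise it has exact order $\mu^{1/2}$, $\mu^{3/4}$, or $\mu$. We give a criterion that selects the exponent and show that all three occur.

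**Key words.** logarithmic barrier function; primal-dual Newton method; sphere of convergence; degenerate nonlinear program

## 1 Introduction

An interior-point method follows a trajectory of solutions of equations that depend on a barrier parameter $\mu>0$. The trajectory can be described by the stationarity conditions of the logarithmic barrier function (the *barrier system*), or by the optimality conditions with complementarity relaxed by $\mu$ (the *perturbed system*). The two descriptions lead to different Newton iterations. One way to compare them is through the radii $r_B(\mu)$ and $r_P(\mu)$ of the largest balls about the trajectory in which these iterations converge.

For nondegenerate problems, S. J. Wright [15] proved that $r_B(\mu)$ is at least of order $\mu^\sigma$ for every $\sigma>1$. Villalobos, Tapia, and Zhang [13], continuing their study of linear programs [12], proved that
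$$K_1\mu\le r_B(\mu)\le K_2\mu\qquad\text{and}\qquad r_P(\mu)\ge D>0 .$$
These are the sharpest results we know of for nonlinear programs. They leave a gap between $K_1$ and $K_2$, and they require linearly independent active gradients, strict complementarity, and second-order sufficiency.

Work on degenerate problems has addressed other questions. Wright and Orban [16] and Grossmann, Klatte, and Kummer [4] describe the barrier minimizers under the Mangasarian–Fromovitz condition, and [16] includes estimates without strict complementarity. Ralph and Wright [10] and Vicente and Wright [11] obtain fast local convergence of primal-dual algorithms despite dependent constraints. Okuno [9] finds a region about the trajectory of a nonlinear semidefinite program where the Newton equations are uniquely solvable, assuming the Mangasarian–Fromovitz condition, strict complementarity, and a second-order condition.

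In this paper, we close the gap between the constants of [13] and find the orders of both radii for degenerate problems. We assume the Mangasarian–Fromovitz condition at a solution $x^*$ with at least one active constraint, and that the barrier Hessian is uniformly positive definite along the trajectory. This covers the setting of [13], and it allows dependent gradients and weakly active constraints at the same time. Under this assumption we prove the following.

- The radius $r_B(\mu)$ has exact order $\mu$ if $\nabla f(x^*)\ne0$, and $\sqrt\mu$ otherwise.
- If the multiplier $z^*$ is unique and nonzero, then $r_B(\mu)/\mu$ converges to the constant in (15) below. For convex programs this constant is $1/\max_i z_i^*\|\nabla g_i(x^*)\|$. For nonconvex programs it can be smaller by any factor.
- If the problem is degenerate, then $r_P(\mu)$ has exact order $\mu^{1/2}$, $\mu^{3/4}$, or $\mu$, according to the criterion (17) below.

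Section 2 introduces the problem, the two systems, and the trajectory. Section 3 defines the sphere of convergence. The results for the two systems are proved in Section 4. Section 5 contains examples, and Section 6 gives our conclusions.

## 2 Background

This section fixes notation for the multipliers, the two Newton methods, and the trajectories that we study.

### 2.1 Optimality Conditions

The problem is
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\ge0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives. Its Lagrangian is $L(x,z)=f(x)-z^Tg(x)$. Let $x^*$ be a local solution whose active set $\mathcal B=\{i:g_i(x^*)=0\}$ is nonempty, and put $a_i=\nabla g_i(x^*)$.

Throughout, we assume the *Mangasarian–Fromovitz condition*: there is a unit vector $d$ with $a_i^Td>0$ for all $i\in\mathcal B$. The multiplier set
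$$\Lambda=\{z\ge0:\ \nabla_xL(x^*,z)=0,\ z^Tg(x^*)=0\}$$
is then a nonempty polytope. The strongly and weakly active indices are
$$\mathcal B_+=\{i: z_i>0\text{ for some }z\in\Lambda\},\qquad \mathcal B_0=\mathcal B\setminus\mathcal B_+ .$$
Let $p=|\mathcal B_+|$ and $T=\{h:a_i^Th=0,\ i\in\mathcal B_+\}$. Let $P$ and $Q$ be the orthogonal projectors onto $T$ and $T^\perp$.

Averaging multipliers gives a $\hat z\in\Lambda$ that is positive on all of $\mathcal B_+$. Hence
$$\nabla f(x^*)=\sum_{i\in\mathcal B_+}\hat z_ia_i\in T^\perp,\qquad \dim\Lambda=p-\dim T^\perp. \tag{2}$$
Taking the inner product with $d$ shows that $p=0$ exactly when $\nabla f(x^*)=0$. There is also a vector $\zeta$ with
$$\zeta\in T,\qquad a_i^T\zeta\ge1\quad(i\in\mathcal B_0). \tag{3}$$
Indeed, the maximum of $\sum_{i\in\mathcal B_0}z_i$ over $\Lambda$ is zero. Linear programming duality gives $\zeta$ with $\nabla f(x^*)^T\zeta=0$, $a_i^T\zeta\ge1$ on $\mathcal B_0$, and $a_i^T\zeta\ge0$ on $\mathcal B_+$. Then (2) forces $\zeta\in T$.

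The *strong second-order condition* means that $\nabla_x^2L(x^*,z)$ is positive definite on $T$ for every $z\in\Lambda$. The problem is *nondegenerate* if, in addition, $\dim\Lambda=0$ and $\mathcal B_0=\emptyset$. By (2), this is the nondegeneracy assumption of [13].

### 2.2 Newton Logarithmic Barrier Function Method

Stationary points of the barrier function $f-\mu\sum_i\log g_i$ solve the barrier system
$$F_B(x;\mu)\equiv\nabla f(x)-\sum_{i=1}^m\frac{\mu}{g_i(x)}\nabla g_i(x)=0. \tag{4}$$
With $z_i=\mu/g_i(x)$, the matrix of the Newton equations is the barrier Hessian
$$F_B'(x;\mu)=\nabla_x^2L(x,z)+\sum_{i=1}^m\frac{\mu}{g_i(x)^2}\nabla g_i(x)\nabla g_i(x)^T .$$

### 2.3 Newton Primal-Dual Interior-Point Method

Treating $z$ as an independent variable gives the perturbed system
$$F_P(x,z;\mu)\equiv\begin{bmatrix}\nabla_xL(x,z)\\ Zg(x)-\mu e\end{bmatrix}=0,\qquad 
F_P'(x,z)=\begin{bmatrix}\nabla_x^2L(x,z)&-\nabla g(x)\\ Z\nabla g(x)^T&G(x)\end{bmatrix}. \tag{5}$$
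Here $e$ is the vector of ones, $Z=\operatorname{diag}(z)$, $G(x)=\operatorname{diag}(g(x))$, and $\nabla g(x)$ has columns $\nabla g_i(x)$. For a nondegenerate problem with multiplier $z^*$, the matrix $F_P'(x^*,z^*)$ is nonsingular [3].

### 2.4 Trajectory of Solutions

A *trajectory* is a continuous curve $x_\mu$, $0<\mu\le\hat\mu$, of solutions of (4) such that $g(x_\mu)>0$ and $x_\mu\to x^*$ as $\mu\to0$. With $z_{\mu,i}=\mu/g_i(x_\mu)$, the pair $(x_\mu,z_\mu)$ solves (5). We call the trajectory *stable* if there is a $\gamma>0$ such that
$$H_\mu\equiv F_B'(x_\mu;\mu)\succeq\gamma I\qquad(0<\mu\le\hat\mu). \tag{6}$$

Lemma 4.1.3 shows that the strong second-order condition guarantees a stable trajectory. For a nondegenerate problem this is the trajectory of Fiacco and McCormick [3] studied in [13], because (5) has a locally unique solution near $(x^*,z^*)$. Example 4 has a stable trajectory although the strong second-order condition fails.

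## 3 Sphere of Convergence

We use the notion of [12, 13]. All the solutions that we take as centers have nonsingular Jacobians.

**Definition** Let $F(v^*)=0$ with $F'(v^*)$ nonsingular. The *radius of the sphere of convergence* at $v^*$ is the supremum of the numbers $r$ such that the iteration $v_+=v-F'(v)^{-1}F(v)$ is well defined and converges to $v^*$ from every $v$ with $\|v-v^*\|<r$.

The norm $\|\cdot\|$ is Euclidean. We write $r_B(\mu)$ for the radius of (4) at $x_\mu$, and $r_P(\mu)$ for the radius of (5) at $(x_\mu,z_\mu)$.

As in [13], steps are not damped and no signs are imposed on the iterates. Thus $F_B$ is defined wherever no $g_i$ vanishes, and $F_P$ is defined everywhere. Lemma 4.2.6 shows that requiring feasible iterates would not change $r_B(\mu)$.

## 4 Theory for the Radius of the Sphere of Convergence

We magnify $T^\perp$ by $1/\mu$ and $T$ by $1/\sqrt\mu$. In these variables the barrier function has a limit, and we compare Newton's method for (4) with Newton's method for that limit. The same limit determines the exponent for (5). The upper bounds come mainly from the fact that a continuous symmetric matrix cannot change its inertia on a connected set without becoming singular.

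Several ingredients come from earlier work. The splitting into range and null spaces is used in [13, 14, 15]. The two scales are those of the parabolic paths of second-order theory [1], and of the ellipsoids used for self-concordant barriers [8]. Estimates of the kind in Lemma 4.1.4 appear in [16] under second-order conditions. The behavior of one barrier Newton step in the active constraint values, which underlies Lemma 4.2.7, was analyzed by M. H. Wright [14].

All statements concern sufficiently small $\mu$. The letters $c$ and $C$ denote positive constants independent of $\mu$, whose values may change. We write $\phi=\Theta(\psi)$ when $c\psi\le\phi\le C\psi$.

### 4.1 Preliminaries

The following assumption is in force from Lemma 4.1.4 to the end of Section 4.

**Stability Assumption** The active set at $x^*$ is nonempty, the Mangasarian–Fromovitz condition holds there, and $x_\mu$ is a stable trajectory converging to $x^*$.

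We start with a standard affine invariant form of the local convergence theorem (compare [2]).

**Lemma 4.1.1** *Let $|\cdot|$ denote any norm and its operator norm. Let $F$ be continuously differentiable near the ball $|v-v^*|\le r$, with $F(v^*)=0$ and $J=F'(v^*)$ nonsingular. If $|J^{-1}(F'(v)-J)|\le1/4$ on the ball, then Newton's method started in the ball remains in it and converges to $v^*$.*

**Proof** The Neumann series shows that $F'(v)$ is nonsingular and $|F'(v)^{-1}J|\le4/3$. Since
$$v_+-v^*=F'(v)^{-1}J\int_0^1J^{-1}\big[F'(v)-F'(v^*+t(v-v^*))\big](v-v^*)\,dt,$$
we have $|v_+-v^*|\le\frac23|v-v^*|$. □

Put $S_\mu=\mu Q+\sqrt\mu P$. Let $\tau_i$ equal $\mu$ for $i\in\mathcal B_+$, $\sqrt\mu$ for $i\in\mathcal B_0$, and $1$ for $i\notin\mathcal B$. Define
$$f_\mu(w)=\frac{f(x^*+S_\mu w)-f(x^*)}{\mu},\qquad s_{i,\mu}(w)=\frac{g_i(x^*+S_\mu w)}{\tau_i},\qquad \Phi_\mu=f_\mu-\sum_{i=1}^m\log s_{i,\mu}.$$
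For strictly feasible $x=x^*+S_\mu w$,
$$\nabla\Phi_\mu(w)=\mu^{-1}S_\mu F_B(x;\mu),\qquad \nabla^2\Phi_\mu(w)=\mu^{-1}S_\mu F_B'(x;\mu)S_\mu. \tag{7}$$
The substitution therefore carries Newton steps for $\nabla\Phi_\mu=0$ to Newton steps for (4).

To describe the limit, let $\Gamma_i=P\nabla^2g_i(x^*)P$ and
$$f_0(w)=\nabla f(x^*)^Tw+\tfrac12w^TP\nabla^2f(x^*)Pw,\qquad 
s_i(w)=\begin{cases}a_i^Tw+\frac12w^T\Gamma_iw,&i\in\mathcal B_+,\\ a_i^TPw,&i\in\mathcal B_0,\\ g_i(x^*),&i\notin\mathcal B.\end{cases}$$
On $\Omega=\{w:s_i(w)>0\text{ for all }i\}$ put $\Phi=f_0-\sum_i\log s_i$. Then
$$\nabla^2\Phi(w)=M(w)+\sum_{i\in\mathcal B_+}\frac{\nabla s_i(w)\nabla s_i(w)^T}{s_i(w)^2}, \tag{8}$$
where
$$M(w)=P\nabla^2f(x^*)P-\sum_{i\in\mathcal B_+}\frac{\Gamma_i}{s_i(w)}+\sum_{i\in\mathcal B_0}\frac{Pa_ia_i^TP}{s_i(w)^2}.$$
For $h\in T^\perp$ and $i\in\mathcal B_+$ we have $\nabla s_i(w)^Th=a_i^Th$. Consequently,
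$$Ph=0\ \text{ and }\ \nabla s_i(w)^Th=0\ \ (i\in\mathcal B_+)\quad\Longrightarrow\quad h=0. \tag{9}$$

**Lemma 4.1.2**

*(i) The differences $f_\mu-f_0$ and $s_{i,\mu}-s_i$, with their first two derivatives, are $O(\sqrt\mu)$ uniformly on bounded sets. The same holds for $\Phi_\mu-\Phi$ on compact subsets of $\Omega$.*

*(ii) Suppose the Newton iterates $w^0,\dots,w^k$ for $\nabla\Phi=0$ are defined and lie in $\Omega$. Let $\mu_j\to0$ and $w_j^0\to w^0$. For large $j$, the first $k$ Newton steps for $\nabla\Phi_{\mu_j}=0$ from $w_j^0$ are defined. Moreover $w_j^k\to w^k$ and $\nabla^2\Phi_{\mu_j}(w_j^k)\to\nabla^2\Phi(w^k)$.*

**Proof** Let $\phi$ be $f$ or one of the $g_i$ with $i\in\mathcal B_+$, so that $\nabla\phi(x^*)\in T^\perp$. At $w=0$, the function $[\phi(x^*+S_\mu w)-\phi(x^*)]/\mu$ has value zero and gradient $\nabla\phi(x^*)$. On bounded sets its Hessian is
$$(P+\sqrt\mu Q)\nabla^2\phi(x^*+S_\mu w)(P+\sqrt\mu Q)=P\nabla^2\phi(x^*)P+O(\sqrt\mu).$$
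For $i\in\mathcal B_0$ we have $s_{i,\mu}(0)=0$, $\nabla s_{i,\mu}(0)=Pa_i+\sqrt\mu Qa_i$, and $\nabla^2s_{i,\mu}=O(\sqrt\mu)$. For $i\notin\mathcal B$, both derivatives of $s_{i,\mu}$ are $O(\sqrt\mu)$. Integration and the chain rule give (i).

Part (ii) follows from (i) by induction on $k$, since matrix inversion is continuous at a nonsingular matrix. □

**Lemma 4.1.3** *Under the Mangasarian–Fromovitz condition and the strong second-order condition, a stable trajectory exists.*

**Proof** By (3), the set $\Omega$ contains $\zeta+tQd$ for large $t$. By (2), up to an additive constant,
$$\Phi(w)=\sum_{i\in\mathcal B_+}\big[\hat z_is_i(w)-\log s_i(w)\big]+\Big[\tfrac12(Pw)^T\nabla_x^2L(x^*,\hat z)Pw-\sum_{i\in\mathcal B_0}\log a_i^TPw\Big].$$
Each bracket is bounded below, so each is bounded on a sublevel set of $\Phi$. On such a set, therefore, $Pw$ is bounded and all $s_i(w)$ lie in a compact subinterval of $(0,\infty)$. This bounds $a_i^Tw$ for $i\in\mathcal B_+$, and hence $Qw$. The sublevel sets are thus compact in $\Omega$, and $\Phi$ has a minimizer $\bar w$.

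The equation $Q\nabla\Phi(\bar w)=0$ reads $\nabla f(x^*)=\sum_{i\in\mathcal B_+}a_i/s_i(\bar w)$. So the numbers $1/s_i(\bar w)$, $i\in\mathcal B_+$, completed by zeros, form a multiplier. It follows that $M(\bar w)$ is positive definite on $T$. By (8) and (9), $\nabla^2\Phi(\bar w)\succ0$.

Set $\Phi_\mu=\Phi$ for $\mu\le0$. By Lemma 4.1.2, $\nabla\Phi_\mu(w)$ and $\nabla^2\Phi_\mu(w)$ are jointly continuous near $(w,\mu)=(\bar w,0)$. The implicit function theorem gives a continuous curve $w_\mu\to\bar w$ with $\nabla\Phi_\mu(w_\mu)=0$ and $\nabla^2\Phi_\mu(w_\mu)\succeq\gamma I$ for some $\gamma>0$. By (7), $x_\mu=x^*+S_\mu w_\mu$ is a trajectory with $H_\mu\succeq\gamma(P+Q/\mu)\succeq\gamma I$. □

The next lemma shows that every stable trajectory comes from a nondegenerate local minimizer of $\Phi$. Write
$$w_\mu=S_\mu^{-1}(x_\mu-x^*),\qquad b_i=\frac{\nabla g_i(x_\mu)}{g_i(x_\mu)},\qquad \|h\|_\mu^2=\|h\|^2+\mu\sum_{i=1}^m(b_i^Th)^2 .$$

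**Lemma 4.1.4** *Under the stability assumption,*
$$h^TH_\mu h\ge c\|h\|_\mu^2\qquad\text{for all }h. \tag{10}$$
*Moreover, there is a $\bar w\in\Omega$ with $\nabla\Phi(\bar w)=0$, $\nabla^2\Phi(\bar w)\succ0$, and $w_\mu=\bar w+O(\sqrt\mu)$.*

**Proof** For $i\notin\mathcal B$ we have $z_{\mu,i}=O(\mu)$. The inner product of (4) with $d$ then shows that $z_\mu$ is bounded. Since $H_\mu=\nabla^2_xL(x_\mu,z_\mu)+\mu\sum_ib_ib_i^T$, we obtain $\|h\|_\mu^2\le h^TH_\mu h+C\|h\|^2$. Together with (6), this gives (10).

By the implicit function theorem, $x_\mu$ is continuously differentiable and $H_\mu\dot x_\mu=\sum_ib_i$. Hence
$$c\|\dot x_\mu\|_\mu^2\le\sum_ib_i^T\dot x_\mu\le\sqrt{m/\mu}\,\|\dot x_\mu\|_\mu .$$
Integration gives $\Delta\equiv x_\mu-x^*=O(\sqrt\mu)$.

For $i\in\mathcal B$, both $a_i^T\Delta$ and $\nabla g_i(x_\mu)^T\Delta$ equal $g_i(x_\mu)+O(\mu)$. Using (2) and (4), we get
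$$\sum_{i\in\mathcal B_+}\hat z_ig_i(x_\mu)=\nabla f(x_\mu)^T\Delta+O(\mu)=\sum_{i\in\mathcal B}z_{\mu,i}g_i(x_\mu)+O(\mu)=O(\mu).$$
All terms on the left are positive. Thus $a_i^T\Delta=O(\mu)$ for $i\in\mathcal B_+$, so $Q\Delta=O(\mu)$ and $w_\mu$ is bounded.

Next, $\nabla f(x^*)-\sum_{i\in\mathcal B}z_{\mu,i}a_i=O(\sqrt\mu)$. The inner product with $\zeta$ gives $z_{\mu,i}=O(\sqrt\mu)$ for $i\in\mathcal B_0$. Therefore all the numbers $s_{i,\mu}(w_\mu)=\mu/(\tau_iz_{\mu,i})$ are bounded away from zero.

By Lemma 4.1.2, every cluster point $\bar w$ of $w_\mu$ as $\mu\to0$ lies in $\Omega$ and is stationary for $\Phi$. Apply (10) to $S_\mu h/\sqrt\mu$ and use (7). Since $S_\mu b_i=\nabla s_{i,\mu}(w_\mu)/s_{i,\mu}(w_\mu)$, passing to the limit gives
$$h^T\nabla^2\Phi(\bar w)h\ge c\Big(\|Ph\|^2+\sum_{i\in\mathcal B_+}\frac{(\nabla s_i(\bar w)^Th)^2}{s_i(\bar w)^2}\Big).$$
By (9), $\nabla^2\Phi(\bar w)\succ0$, so $\bar w$ is an isolated stationary point. The cluster set of a bounded continuous curve is connected. Hence $w_\mu\to\bar w$. Finally, Lemma 4.1.2 gives $\nabla\Phi(w_\mu)=O(\sqrt\mu)$, and the nonsingularity of $\nabla^2\Phi(\bar w)$ gives the rate. □

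From now on, write
$$\bar s_i=s_i(\bar w),\qquad \bar a_i=\nabla s_i(\bar w),\qquad \bar M=M(\bar w).$$
Let $z_i^*=1/\bar s_i$ for $i\in\mathcal B_+$, and $z_i^*=0$ otherwise. Lemmas 4.1.2 and 4.1.4 give
$$g_i(x_\mu)=\tau_i\big(\bar s_i+O(\sqrt\mu)\big),\qquad (x_\mu,z_\mu)=(x^*,z^*)+O(\sqrt\mu). \tag{11}$$
In particular $z^*\in\Lambda$, and
$$\bar M=P\Big[\nabla_x^2L(x^*,z^*)+\sum_{i\in\mathcal B_0}\bar s_i^{-2}a_ia_i^T\Big]P. \tag{12}$$

### 4.2 Barrier System

We first prove a lower and an upper bound for $r_B(\mu)$. We then find the exact constant when the multiplier is unique and nonzero.

Let $\mathcal A$ be the set of points from which Newton's method for $\nabla\Phi=0$ is well defined, stays in $\Omega$, and converges to $\bar w$. For $p>0$ define
$$\rho=\sup\{r:\ \bar w+\xi\in\mathcal A\text{ for all }\xi\in T^\perp,\ \|\xi\|<r\},\qquad 
\rho_0=\min_{i\in\mathcal B_+}\frac1{z_i^*\|a_i\|}. \tag{13}$$
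By (11), $\rho_0\mu$ is asymptotically the distance from $x_\mu$ to the boundary of the feasible set.

**Lemma 4.2.5** *Under the stability assumption, there is an $\epsilon>0$ such that Newton's method for (4) converges to $x_\mu$ from every $x$ with $\|S_\mu^{-1}(x-x_\mu)\|\le\epsilon$. If $p>0$, then*
$$\liminf_{\mu\to0}r_B(\mu)/\mu\ge\rho>0 .$$

**Proof** By Lemmas 4.1.2 and 4.1.4, Lemma 4.1.1 applies with a common Euclidean radius $\epsilon$ to $\nabla\Phi$ at $\bar w$ and to $\nabla\Phi_\mu$ at $w_\mu$. This proves the first claim and shows that $\rho>0$.

Suppose that $r_B(\mu_j)<r\mu_j$ for some $r<\rho$ and $\mu_j\to0$. Then Newton's method fails to converge to $x_{\mu_j}$ from points $x_{\mu_j}+\mu_j\xi_j$ with $\|\xi_j\|<r$. We may assume $\xi_j\to\xi$. The scaled starting points satisfy
$$w_{\mu_j}+Q\xi_j+\sqrt{\mu_j}P\xi_j\ \to\ \bar w+Q\xi\in\mathcal A .$$
For some $k$, the $k$th Newton iterate for $\nabla\Phi=0$ from $\bar w+Q\xi$ is within $\epsilon/2$ of $\bar w$. By Lemma 4.1.2(ii), for large $j$ the $k$th scaled iterate for $\mu_j$ is defined and lies within $\epsilon$ of $w_{\mu_j}$. The iteration then converges to $w_{\mu_j}$, a contradiction. □

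**Lemma 4.2.6** *Under the stability assumption, if $\|x^0-x_\mu\|<r_B(\mu)$, then every Newton iterate for (4) satisfies $g(x^k)>0$ and $F_B'(x^k;\mu)\succ0$. Consequently $r_B(\mu)=O(\sqrt\mu)$, and if $p>0$,*
$$\limsup_{\mu\to0}r_B(\mu)/\mu\le\rho_0 .$$

**Proof** The map $x^0\mapsto x^k$ is continuous on the open ball of radius $r_B(\mu)$. Its image is connected and contains $x_\mu$. Because the next step is defined, no $g_i$ vanishes on this image and $F_B'$ is nonsingular there. The signs of the $g_i$ and the inertia of $F_B'$ are therefore the same as at $x_\mu$.

In particular, $r_B(\mu)\le\|x_\mu-x^*\|=O(\sqrt\mu)$. For $i\in\mathcal B_+$, (11) gives
$$\mu^{-1}g_i\big(x_\mu-r\mu a_i/\|a_i\|\big)\to 1/z_i^*-r\|a_i\| .$$
If $r>\rho_0$, this limit is negative for some $i$. □

Now let the multiplier be unique and nonzero. By (2), the vectors $a_i$, $i\in\mathcal B_+$, are linearly independent. Put $\chi(t)=t/(1-t)$. For $\theta\in(-1,1)^{\mathcal B_+}$, $\xi\in\mathbb R^n$, and $k\ge0$, define
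$$R(\theta)=\bar M-\sum_{i\in\mathcal B_+}z_i^*\chi(\theta_i)\Gamma_i,\qquad \theta_i^{(k)}(\xi)=(-z_i^*a_i^T\xi)^{2^k}, \tag{14}$$
and
$$\rho_*=\sup\big\{r\le\rho_0:\ R(\theta^{(k)}(\xi))\text{ is positive definite on }T\text{ for all }k\ge0,\ \|\xi\|<r\big\}. \tag{15}$$
Only $Q\xi$ enters (14), so we may restrict $\xi$ to $T^\perp$. For a nondegenerate problem, $R(\theta)$ is the projected Hessian of the Lagrangian at $x^*$ with multipliers $z_i^*/(1-\theta_i)$. In that case $\rho_*$ depends only on the first two derivatives of the data at $x^*$.

**Lemma 4.2.7** *Let the stability assumption hold with a unique nonzero multiplier. Let $\xi\in T^\perp$ be such that $\theta=\theta^{(0)}(\xi)$ lies in $(-1,1)^{\mathcal B_+}$.*

*(i) The point $w=\bar w+\xi$ lies in $\Omega$, and $\nabla^2\Phi(w)$ is congruent to the direct sum of $R(\theta)|_T$ and a positive definite matrix.*

*(ii) If $R(\theta)|_T$ is nonsingular, the Newton step for $\nabla\Phi=0$ leads from $w$ to $\bar w+\xi_+$, where $\xi_+\in T^\perp$ and $\theta_i^{(0)}(\xi_+)=\theta_i^2$.*

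*In particular, $\bar M$ is positive definite on $T$, and $0<\rho_*\le\rho$.*

**Proof** A translation along $T^\perp$ leaves $\nabla f_0$ and every $\nabla s_i$ unchanged. It also leaves $s_i$ unchanged for $i\notin\mathcal B_+$. For $i\in\mathcal B_+$ we have $s_i(w)=(1-\theta_i)/z_i^*>0$. Since $\nabla\Phi(\bar w)=0$,
$$\nabla\Phi(w)=-\sum_{i\in\mathcal B_+}z_i^*\chi(\theta_i)\bar a_i,\qquad 
\nabla^2\Phi(w)=R(\theta)+\sum_{i\in\mathcal B_+}\Big(\frac{z_i^*}{1-\theta_i}\Big)^2\bar a_i\bar a_i^T .$$
The map $h\mapsto\big(Ph,(\bar a_i^Th)_{i\in\mathcal B_+}\big)$ is injective by (9). As $\dim T=n-p$, it is an isomorphism onto $T\times\mathbb R^p$. Since $R(\theta)=PR(\theta)P$, this proves (i).

Let $h\in T^\perp$ solve $z_i^*a_i^Th=\theta_i(1-\theta_i)$ for $i\in\mathcal B_+$. Then $R(\theta)h=0$ and $\bar a_i^Th=a_i^Th$. Hence $\nabla^2\Phi(w)h=-\nabla\Phi(w)$, and $h$ is the Newton step. It replaces $\theta_i$ by $\theta_i-\theta_i(1-\theta_i)=\theta_i^2$. This proves (ii).

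Part (i) with $\xi=0$ shows that $R(0)=\bar M$ is positive definite on $T$, so $\rho_*>0$. If $\|\xi\|<\rho_*$, then (ii) applies at every step and $\theta^{(k)}(\xi)\to0$. Thus $\bar w+\xi\in\mathcal A$. □

A singular Hessian in the limiting iteration does not by itself imply a singular Hessian for $\mu>0$. The next proof closes this gap by using the fact that $R$ is affine in the numbers $\chi(\theta_i)$.

**Lemma 4.2.8** *Under the stability assumption with a unique nonzero multiplier,*
$$\limsup_{\mu\to0}r_B(\mu)/\mu\le\rho_* .$$

**Proof** Let $0<r<\limsup r_B(\mu)/\mu$, and choose $\mu_j\to0$ with $r_B(\mu_j)>r\mu_j$. Lemma 4.2.6 gives $r<\rho_0$. Let $\mathcal D=\{\xi\in T^\perp:\|\xi\|<r\}$. We prove by induction on $k$ that $R(\theta^{(k)}(\xi))$ is positive definite on $T$ for all $\xi\in\mathcal D$. This gives $r\le\rho_*$ and hence the lemma.

Assume the claim for all indices below $k$, and let $\xi\in\mathcal D$. By Lemma 4.2.7, the Newton iterates $w^0=\bar w+\xi,\dots,w^k$ for $\nabla\Phi=0$ are defined and lie in $\Omega$. The points $x_{\mu_j}+\mu_j\xi$ lie inside the spheres of convergence, and their scaled forms $w_{\mu_j}+\xi$ tend to $w^0$. By Lemma 4.2.6, the barrier Hessians at their $k$th iterates are positive definite. Lemma 4.1.2(ii) gives $\nabla^2\Phi(w^k)\succeq0$. By Lemma 4.2.7(i),
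$$R(\theta^{(k)}(\xi))\succeq0\qquad\text{for all }\xi\in\mathcal D. \tag{16}$$

Fix $\xi\in\mathcal D$ and put $\theta=\theta^{(0)}(\xi)$. The function $\chi$ is a sign-preserving homeomorphism of $(-1,1)$ onto $(-1/2,\infty)$. For small $\eta>0$ we can therefore choose $\theta_i'$, with the same sign as $\theta_i$, such that
$$\chi\big((\theta_i')^{2^k}\big)=(1+\eta)\,\chi\big(\theta_i^{2^k}\big),$$
and $\theta'\to\theta$ as $\eta\to0$. The map $\theta^{(0)}$ is a linear isomorphism from $T^\perp$ onto $\mathbb R^p$, and $\mathcal D$ is open in $T^\perp$. Hence, for small $\eta$, we have $\theta'=\theta^{(0)}(\xi')$ with $\xi'\in\mathcal D$. By (14),
$$R(\theta^{(k)}(\xi))=\frac1{1+\eta}R(\theta^{(k)}(\xi'))+\frac\eta{1+\eta}\bar M .$$
The first term is positive semidefinite by (16), and the second is positive definite on $T$. This completes the induction. □

**Theorem 4.1** *Under the stability assumption, the radius of the sphere of convergence for the barrier system (4) behaves as follows as $\mu\to0$.*

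*(i) If $\nabla f(x^*)=0$, then $r_B(\mu)=\Theta(\sqrt\mu)$.*

*(ii) If $\nabla f(x^*)\ne0$, then $r_B(\mu)=\Theta(\mu)$. More precisely, with the constants in (13),*
$$0<\rho\le\liminf_{\mu\to0}\frac{r_B(\mu)}\mu\le\limsup_{\mu\to0}\frac{r_B(\mu)}\mu\le\rho_0 .$$

*(iii) If the multiplier is unique and nonzero, and in particular if the problem is nondegenerate, then with $\rho_*$ as in (15),*
$$\lim_{\mu\to0}\frac{r_B(\mu)}{\mu}=\rho_* .$$

**Proof** Parts (i) and (ii) follow from Lemmas 4.2.5 and 4.2.6; in case (i) we have $S_\mu=\sqrt\mu I$. Part (iii) follows from (ii) and Lemmas 4.2.7 and 4.2.8. □

The constant has a closed form in two cases.

**Corollary 4.1** *Let the stability assumption hold with a unique nonzero multiplier.*

*(i) If $f$ is convex and every $g_i$ is concave, then $\rho_*=\rho_0$.*

*(ii) Suppose exactly one constraint is active and $n\ge2$. Let the columns of $U$ be a basis of $T$, and let $\nu$ be the spectral radius of $(U^T\nabla_x^2L(x^*,z^*)U)^{-1}U^T\nabla^2f(x^*)U$. Then*
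$$\rho_*=\frac1{\|\nabla f(x^*)\|\max\{1,\nu\}} .$$

**Proof** In case (i), $\bar M$ is a sum of positive semidefinite terms. We obtain $R(\theta)$ from it by multiplying each term $-z_i^*\Gamma_i$ by $1/(1-\theta_i)>1/2$. Hence $R(\theta)\succeq\bar M/2$.

In case (ii), $\rho_0=1/\|\nabla f(x^*)\|$ and $(1-\theta)R(\theta)=\bar M-\theta P\nabla^2f(x^*)P$. This matrix is positive definite on $T$ for all $|\theta|<t$ exactly when $t\nu\le1$. For $r\le\rho_0$, the values $\theta^{(k)}(\xi)$ in (15) fill the interval $|\theta|<r/\rho_0$. □

### 4.3 Perturbed System

The order of $r_P(\mu)$ depends on the subspace
$$\mathcal K=\{u\in T:\bar Mu=0\}.$$
When $\mathcal B_0=\emptyset$, it is nontrivial exactly when $z^*$ is a critical multiplier in the sense of Izmailov and Solodov [7].

Let $A$ be the $p\times n$ matrix with rows $\bar a_i^T$, $i\in\mathcal B_+$. Since $\nabla^2\Phi(\bar w)\succ0$, equation (8) shows that $A$ is injective on $\ker\bar M=T^\perp\oplus\mathcal K$. By (2),
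$$\dim\ker\bar M=p-\dim\Lambda+\dim\mathcal K\le p .$$
Thus $\dim\mathcal K\le\dim\Lambda$. If equality holds, $A$ maps $\ker\bar M$ bijectively onto $\mathbb R^p$. If it does not, $\operatorname{rank}\bar M>n-p$. Define
$$\alpha=\begin{cases}
0&\text{if }\dim\Lambda=0\text{ and }\mathcal B_0=\emptyset,\\
1&\text{if }\dim\mathcal K<\dim\Lambda,\\
3/4&\text{if }\dim\mathcal K=\dim\Lambda\text{ and }a_i^Tu\ne0\text{ for some }i\in\mathcal B_0,\ u\in\mathcal K,\\
1/2&\text{in all other cases.}
\end{cases} \tag{17}$$
By (12) and Lemma 4.2.7, $\alpha=0$ exactly when the problem is nondegenerate.

For $v\in\mathbb R^m$, let $v_+$ consist of the components indexed by $\mathcal B_+$, and $v_-$ of all the others. For $\alpha>0$ we use the norm
$$|(h,v)|=\|h\|+\|v_-\|+\mu^{\alpha-1/2}\|v_+\| .$$
Put $J_\mu=F_P'(x_\mu,z_\mu)$.

**Lemma 4.3.9** *Let the stability assumption hold and let $\alpha>0$. If $J_\mu(h,v)=(y,q)$, then*
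$$|(h,v)|\le C\big[\mu^{-1/2}(\|y\|+\|q\|)+\mu^{-\alpha}\|q_-\|\big].$$
*In particular, $J_\mu$ is nonsingular.*

**Proof** Put $E=\mu^{-1/2}(\|y\|+\|q\|)$. Eliminating $v$ gives
$$v_i=z_{\mu,i}\big(q_i/\mu-b_i^Th\big),\qquad H_\mu h=y+\sum_{i=1}^mq_ib_i .$$
Take the inner product of the second equation with $h$. By (10), $\|h\|_\mu\le CE$. The first equation then gives $|v_i|\le Cz_{\mu,i}E/\sqrt\mu$. Since $z_{\mu,i}=O(\sqrt\mu)$ for $i\notin\mathcal B_+$,
$$\|h\|+\|v_-\|+\sqrt\mu\,\|v_+\|\le CE. \tag{18}$$
This proves the lemma if $\alpha=1$ or $p=0$.

In the remaining cases $\dim\mathcal K=\dim\Lambda$, and we improve the bound on $v_+$. For $i\in\mathcal B_+$, (11) gives
$$|a_i^Th|\le g_i(x_\mu)|b_i^Th|+C\sqrt\mu\,\|h\|\le C\sqrt\mu\,E .$$
Hence $\|Qh\|\le C\sqrt\mu\,E$.

Let $W_\mu=\nabla_x^2L(x_\mu,z_\mu)+\mu\sum_{i\notin\mathcal B_+}b_ib_i^T$. By (11) and (12), $W_\mu$ is bounded and $PW_\mu P=\bar M+O(\sqrt\mu)$. Eliminating only $v_-$ gives
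$$\sum_{i\in\mathcal B_+}v_i\nabla g_i(x_\mu)=W_\mu h-y-\sum_{i\notin\mathcal B_+}q_ib_i. \tag{19}$$
Let $u\in\ker\bar M$ be a unit vector, and take the inner product of (19) with
$$\tilde u=\mu^{-1}S_\mu u=Qu+\mu^{-1/2}Pu .$$
The left side becomes $v_+^TA_\mu u$, where $A_\mu$ has rows $\nabla s_{i,\mu}(w_\mu)^T$. Now $A_\mu\to A$, and $A$ is a bijection from $\ker\bar M$ onto $\mathbb R^p$. We can therefore choose $u$ so that $v_+^TA_\mu u\ge c\|v_+\|$.

On the right side, $u^T\bar M=0$ gives
$$\tilde u^TW_\mu h=(Qu)^TW_\mu h+\mu^{-1/2}u^T(PW_\mu P-\bar M)h+\mu^{-1/2}(Pu)^TW_\mu Qh .$$
Each term is $O(E)$. The terms $\tilde u^Ty$ and $q_ib_i^T\tilde u$ for $i\notin\mathcal B$ are also $O(E)$. For $i\in\mathcal B_0$, (11) gives
$$|b_i^T\tilde u|\le C\big(\mu^{-1}|a_i^TPu|+\mu^{-1/2}\big).$$
Altogether,
$$\|v_+\|\le C\Big(E+\mu^{-1}\sum_{i\in\mathcal B_0}|q_i|\,|a_i^TPu|\Big).$$
If $\alpha=1/2$, the sum vanishes because $Pu\in\mathcal K$. If $\alpha=3/4$, we obtain $\mu^{1/4}\|v_+\|\le C(E+\mu^{-3/4}\|q_-\|)$. In both cases (18) completes the proof. □

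**Lemma 4.3.10** *Under the stability assumption, $r_P(\mu)\ge c\mu^\alpha$.*

**Proof** The case $\alpha=0$ is Theorem 4.2 of [13]. It also follows from Lemma 4.1.1, since $F_P'$ is continuous and nonsingular at $(x^*,z^*)$.

Let $\alpha>0$ and $0<\epsilon\le1$, and suppose $|(x-x_\mu,z-z_\mu)|\le\epsilon\mu^\alpha$. Then
$$\|x-x_\mu\|+\|(z-z_\mu)_-\|\le\epsilon\mu^\alpha,\qquad \|(z-z_\mu)_+\|\le\epsilon\sqrt\mu .$$
Let $|(h,v)|\le1$, so that $\|h\|+\|v_-\|\le1$ and $\|v_+\|\le\mu^{1/2-\alpha}$. The vector $(y,q)=(F_P'(x,z)-J_\mu)(h,v)$ has components
$$\begin{aligned}
y&=\big[\nabla_x^2L(x,z)-\nabla_x^2L(x_\mu,z_\mu)\big]h-\big[\nabla g(x)-\nabla g(x_\mu)\big]v,\\
q_i&=\big[z_i\nabla g_i(x)-z_{\mu,i}\nabla g_i(x_\mu)\big]^Th+\big[g_i(x)-g_i(x_\mu)\big]v_i .
\end{aligned}$$
Lipschitz continuity gives $\|y\|+\|q\|\le C\epsilon\sqrt\mu$ and $\|q_-\|\le C\epsilon\mu^\alpha$, with $C$ independent of $\epsilon$. By Lemma 4.3.9,
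$$|J_\mu^{-1}(F_P'(x,z)-J_\mu)|\le C\epsilon .$$
Fix $\epsilon$ with $C\epsilon\le1/4$ and apply Lemma 4.1.1. Since $|\cdot|\le2\|\cdot\|$, we obtain $r_P(\mu)\ge\epsilon\mu^\alpha/2$. □

**Lemma 4.3.11** *Under the stability assumption, if $\alpha>0$, then $r_P(\mu)\le C\mu^\alpha$.*

**Proof** The matrix $F_P'(x^*,z^*)$ is singular. Indeed, if $i\in\mathcal B_0$, its row $n+i$ vanishes, and if $z\in\Lambda$ differs from $z^*$, then $(0,z-z^*)$ is a null vector. By (11), $r_P(\mu)=O(\sqrt\mu)$. This settles the case $\alpha=1/2$.

For $\alpha\in\{3/4,1\}$ we keep $z=z_\mu$ and move along the line $x=x_\mu+\delta d$. The matrix
$$\begin{bmatrix}I&0\\0&-Z_\mu^{-1}\end{bmatrix}F_P'(x,z_\mu)=\begin{bmatrix}\nabla_x^2L(x,z_\mu)&-\nabla g(x)\\-\nabla g(x)^T&-Z_\mu^{-1}G(x)\end{bmatrix}$$
is symmetric. It is nonsingular for $|\delta|<r_P(\mu)$, so its inertia is constant on that interval. When no $g_i(x)$ vanishes, the Schur complement of its lower right block is
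$$N(\delta)=\nabla_x^2L(x,z_\mu)+\sum_{i=1}^m\frac{z_{\mu,i}}{g_i(x)}\nabla g_i(x)\nabla g_i(x)^T .$$
The inertia of a symmetric matrix is the sum of the inertias of a nonsingular principal block and of its Schur complement [5]. Let $n_+$ count positive eigenvalues. Since $N(0)=H_\mu\succ0$, we have
$$n_+(N(\delta))+\#\{i:g_i(x)<0\}=n \tag{20}$$
whenever $|\delta|<r_P(\mu)$ and no $g_i(x)$ vanishes. We show that (20) fails at $\delta=t\mu^\alpha$ for a suitable fixed $t$ and all small $\mu$.

Fix $t$ with $|t|\ge\max_{i\in\mathcal B_+}4\bar s_i/(a_i^Td)$. For small $\mu$ we have $|\delta|\le\sqrt\mu$, so $\|x-x^*\|\le C\sqrt\mu$ with $C$ independent of $t$. Also
$$g_i(x)=g_i(x_\mu)+\delta\big(a_i^Td+O(\sqrt\mu)\big).$$
Using (11), we obtain the following for small $\mu$.

- If $i\in\mathcal B_+$, then $g_i(x)/\delta\ge a_i^Td/2$, so $g_i(x)$ has the sign of $t$. Moreover $\|P\nabla g_i(x)\|\le C\sqrt\mu$, with $C$ independent of $t$.
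- If $i\in\mathcal B_0$, then $g_i(x)>0$. Since $\mu^{2\alpha-1}\le\sqrt\mu$,
$$z_{\mu,i}/g_i(x)=\bar s_i^{-2}-t\mu^{\alpha-1/2}\bar s_i^{-3}a_i^Td+O(\sqrt\mu).$$
- If $i\notin\mathcal B$, then $g_i(x)>0$ and $z_{\mu,i}/g_i(x)=O(\mu)$.

Let $V$ denote the contribution to $PN(\delta)P$ of the rank-one terms with $i\in\mathcal B_+$. By (12),
$$PN(\delta)P=\bar M-t\mu^{\alpha-1/2}\sum_{i\in\mathcal B_0}\frac{a_i^Td}{\bar s_i^3}Pa_ia_i^TP+V+O(\sqrt\mu),\qquad \|V\|\le\frac{C_0\mu^{1-\alpha}}{|t|}. \tag{21}$$
The constant $C_0$ does not depend on $t$, although the $O(\sqrt\mu)$ term may.

Suppose $\alpha=3/4$. There is a unit vector $u\in\mathcal K$ for which
$$\kappa=\sum_{i\in\mathcal B_0}\bar s_i^{-3}(a_i^Td)(a_i^Tu)^2>0 .$$
For $t>0$, (21) gives
$$u^TN(\delta)u\le\mu^{1/4}\big(C_0/t-\kappa t\big)+O(\sqrt\mu).$$
This is negative for a large fixed $t$ and all small $\mu$. All $g_i(x)$ are positive, so (20) fails.

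Suppose $\alpha=1$. By (21), $\limsup_{\mu\to0}\|PN(\delta)P-\bar M\|\le C_0/|t|$. If $\bar M$ has a negative eigenvalue, take $t$ large and positive. Then $g(x)>0$ and $N(\delta)$ is not positive definite, so (20) fails. Otherwise $n_+(\bar M)=\operatorname{rank}\bar M>n-p$, and we take $t$ negative with $|t|$ large. Then exactly $p$ constraints are negative, while
$$n_+(N(\delta))\ge n_+(PN(\delta)P)\ge n_+(\bar M)>n-p .$$
Again (20) fails. In every case $r_P(\mu)\le|t|\mu^\alpha$. □

**Theorem 4.2** *Under the stability assumption, the radius of the sphere of convergence for the perturbed system (5) is bounded away from zero as $\mu\to0$ if and only if the problem is nondegenerate. Otherwise*
$$r_P(\mu)=\Theta(\mu^\alpha),$$
*where $\alpha\in\{1/2,\,3/4,\,1\}$ is given by (17).*

**Proof** Combine Lemmas 4.3.10 and 4.3.11, and recall that $\alpha=0$ characterizes nondegeneracy. □

The strong second-order condition gives $\mathcal K=\{0\}$ by (12). Under that condition, the orders in Theorems 4.1 and 4.2 are those of Table 1.

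Table 1: Radii under the Mangasarian–Fromovitz and strong second-order conditions

| Multiplier | Weakly active constraints | $r_B(\mu)$ | $r_P(\mu)$ |
|---|---|---|---|
| unique, nonzero | none | $(\rho_*+o(1))\mu$ | $\ge c$ |
| unique, nonzero | some | $(\rho_*+o(1))\mu$ | $\Theta(\sqrt\mu)$ |
| not unique | any | $\Theta(\mu)$ | $\Theta(\mu)$ |
| zero | some | $\Theta(\sqrt\mu)$ | $\Theta(\sqrt\mu)$ |

The exponent $3/4$ requires nonconvexity. For a convex program every term in (12) is positive semidefinite, so $u\in\mathcal K$ implies $a_i^Tu=0$ for all $i\in\mathcal B_0$.

## 5 Examples on the Radius of the Sphere of Convergence

The examples below are exact calculations. They evaluate $\rho_*$, realize each exponent, and show the role of (6).

**Example 1 (test problems).** Table 2 lists three Hock–Schittkowski problems [6] from the test set of [13]. They are convex and nondegenerate, so Corollary 4.1(i) gives the limit.

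Table 2: Limits of $r_B(\mu)/\mu$

| Problem | $f$ | $g$ | $x^*$ | $\rho_*$ |
|---|---|---|---|---|
| HS 10 | $x_1-x_2$ | $1-3x_1^2+2x_1x_2-x_2^2$ | $(0,1)$ | $1/\sqrt2$ |
| HS 12 | $\frac12x_1^2+x_2^2-x_1x_2-7x_1-7x_2$ | $25-4x_1^2-x_2^2$ | $(2,3)$ | $1/\sqrt{73}$ |
| HS 22 | $(x_1-2)^2+(x_2-1)^2$ | $(2-x_1-x_2,\ x_2-x_1^2)$ | $(1,1)$ | $3/(2\sqrt5)$ |

**Example 2 (curvature reduces the constant).** For $\nu\ge1$ let
$$f=x_1+\tfrac\nu2x_2^2,\qquad g=x_1+\tfrac{\nu-1}2x_2^2 .$$
The origin is a nondegenerate solution with $\rho_0=1$. Corollary 4.1(ii) gives $\rho_*=1/\nu$. So the radius can be an arbitrarily small fraction of the distance to the boundary.

**Example 3 (late iterates matter).** Formula (15) cannot be truncated at any fixed $k$, even for $n=6$. Fix an integer $\ell\ge2$ and put $\beta=3\cdot4^{2^\ell}$ and $\beta'=2^{1+2^{\ell-1}}\beta$. For $0<\epsilon\le1/2$ let
$$g_1=x_1,\qquad g_i=\lambda_ix_1+\epsilon x_i+\tfrac12\beta_ix_6^2\quad(i=2,\dots,5),\qquad f=\sum_{i=1}^5g_i+\tfrac12x_6^2,$$
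where $(\lambda_2,\dots,\lambda_5)=(\frac12,-\frac12,\frac14,-\frac14)$ and $(\beta_2,\dots,\beta_5)=(\beta,\beta,-\beta',-\beta')$. The origin is nondegenerate, $z^*=e$, and $\rho_0=1$. On the line $T$ we have $R(\theta)=1-\sum_{i=2}^5\beta_i\chi(\theta_i)$.

Set $\epsilon=0$ in the expression for $R(\theta^{(k)}(\xi))$, and let $\|\xi\|\le1$. For $k\ge1$ it becomes
$$1-2\beta\chi(t_k)+2\beta'\chi\big(2^{-2^k}t_k\big),\qquad t_k=(\xi_1/2)^{2^k}\in[0,\tfrac14].$$
The value for $k=0$ equals the value for $k=1$, because $\chi(t)+\chi(-t)=2\chi(t^2)$. On $[0,\frac14]$ we have $t\le\chi(t)\le\frac43t$. Hence the expression is at least $1$ for $k<\ell$, and at most $1-\frac23\beta t_\ell$ for $k=\ell$. The last bound equals $-1$ at $\xi=(\frac12,0,\dots,0)$.

By uniform continuity these signs persist for small $\epsilon>0$. The conditions with $k<\ell$ then hold on the whole unit ball, but $\rho_*\le1/2$.

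**Example 4 (all exponents occur).** Minimizing $x_1+\frac12x_2^2$ over $x\ge0$ gives $\alpha=1/2$. Minimizing $x_1+x_2$ subject to $x_1\ge0$, $x_2\ge0$, and $x_1+x_2\ge0$ gives $\alpha=1$. For the exponent $3/4$, take
$$f=2x_1+x_2x_3,\qquad g=\Big(x_1+\tfrac12(x_2^2-x_3^2),\ \ x_1-\tfrac12(x_2^2-x_3^2),\ \ x_2,\ \ x_3\Big).$$
On the feasible set $f\ge|x_2^2-x_3^2|+x_2x_3$, and the origin is the unique solution. The Mangasarian–Fromovitz condition holds with $d$ parallel to $(1,1,1)$. A trajectory is
$$x_\mu=(\mu,\sqrt\mu,\sqrt\mu),\qquad z_\mu=(1,1,\sqrt\mu,\sqrt\mu).$$
It is stable, because $H_\mu$ has eigenvalues $2/\mu$, $2$, and $4$.

Here $\dim\Lambda=1$, $\mathcal B_0=\{3,4\}$, and $h^T\bar Mh=(h_2+h_3)^2$. Thus $\mathcal K$ is spanned by $u=(0,1,-1)$, and $a_3^Tu\ne0$. Theorem 4.2 gives $r_P(\mu)=\Theta(\mu^{3/4})$.

The singularity can be seen directly. At $x=x_\mu+\delta(1,1,1)$, the vector $u$ is an eigenvector of the Schur complement in Lemma 4.3.11, with eigenvalue
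$$\frac{4(\sqrt\mu+\delta)^2}{\mu+\delta}-\frac{\delta}{\sqrt\mu+\delta}.$$
This vanishes at a point $\delta=(2+o(1))\mu^{3/4}$.

**Example 5 (uniformity in (6) is needed).** Let
$$f=x_1+x_2^2+x_2^4,\qquad g=(x_1+x_2^2,\ 1-x_2^2).$$
The origin is the unique solution, and linear independence and strict complementarity hold there. The curve $x_\mu=(\mu,0)$ is a trajectory, and
$$F_B'((x_1,0);\mu)=\operatorname{diag}\big(\mu/x_1^2,\ 2+2\mu-2\mu/x_1\big).$$
This matrix is positive definite at $x_\mu$, with smallest eigenvalue $2\mu$ for small $\mu$. It is singular at $x_1=\mu/(1+\mu)$, so $r_B(\mu)\le\mu^2$. Theorem 4.1 therefore fails if (6) is weakened to $H_\mu\succ0$ for each $\mu$.

## 6 Conclusions

We have analyzed both spheres of convergence along stable trajectories under the Mangasarian–Fromovitz condition. When the multiplier is unique and nonzero, the two-sided barrier estimate of Villalobos, Tapia, and Zhang becomes the asymptotic formula $r_B(\mu)\sim\rho_*\mu$. For convex programs in this class, the radius is asymptotically the full distance to the boundary. For nonconvex programs, a singular Hessian can intervene first, possibly after many steps.

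Under the same stability assumption, the primal-dual radius is never of smaller order than the barrier radius. When $\nabla f(x^*)\ne0$, the ratio $r_P(\mu)/r_B(\mu)$ is at least of order $\mu^{-1}$ for nondegenerate problems. For degenerate problems it has exact order $\mu^{-1/2}$, $\mu^{-1/4}$, or $1$, and it stays bounded exactly when $\dim\mathcal K<\dim\Lambda$.

We have not determined whether $r_B(\mu)/\mu$ always converges when the multiplier is not unique. The leading constants in Theorem 4.1(i) and Theorem 4.2 also remain open.

## References

[1] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

[2] P. Deuflhard and G. Heindl. Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM Journal on Numerical Analysis*, 16:1–10, 1979.

[3] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York, 1968.

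[4] C. Grossmann, D. Klatte, and B. Kummer. Convergence of primal-dual solutions for the nonconvex log-barrier method without LICQ. *Kybernetika*, 40(5):571–584, 2004.

[5] E. V. Haynsworth. Determination of the inertia of a partitioned Hermitian matrix. *Linear Algebra and Its Applications*, 1:73–81, 1968.

[6] W. Hock and K. Schittkowski. *Test Examples for Nonlinear Programming Codes*. Springer, Berlin, 1981.

[7] A. F. Izmailov and M. V. Solodov. *Newton-Type Methods for Optimization and Variational Problems*. Springer, Cham, 2014.

[8] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[9] T. Okuno. Analysis of the primal-dual central path for nonlinear semidefinite optimization without the nondegeneracy condition. arXiv:2210.00838, 2022.

[10] D. Ralph and S. J. Wright. Superlinear convergence of an interior-point method despite dependent constraints. *Mathematics of Operations Research*, 25(2):179–194, 2000.

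[11] L. N. Vicente and S. J. Wright. Local convergence of a primal-dual method for degenerate nonlinear programming. *Computational Optimization and Applications*, 22:311–328, 2002.

[12] M. C. Villalobos, R. A. Tapia, and Y. Zhang. The behavior of Newton-type methods on two equivalent systems from linear programming. Technical Report CRPC-TR98770-S, Rice University, 1998.

[13] M. C. Villalobos, R. A. Tapia, and Y. Zhang. The sphere of convergence of Newton's method on two equivalent systems from nonlinear programming. Technical Report CRPC-TR99793-S, Rice University, 1999.

[14] M. H. Wright. Why a pure primal Newton barrier step may be infeasible. *SIAM Journal on Optimization*, 5(1):1–12, 1995.

[15] S. J. Wright. On the convergence of the Newton/log-barrier method. *Mathematical Programming*, 90:71–100, 2001.

[16] S. J. Wright and D. Orban. Properties of the log-barrier function on degenerate nonlinear programs. *Mathematics of Operations Research*, 27(3):585–613, 2002.
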